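# A Short Proof of Model-Based and Data-Driven Stability Conditions for Event-Triggered Discrete-Time LTI Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the linear matrix inequality (LMI) conditions of Wang, Berberich, Sun, Wang, Allgöwer, and Chen for discrete-time linear systems under a dynamic event-triggering scheme (ETS) with a constant sampling interval. We give a short, self-contained proof of their model-based theorem and their data-driven co-design theorem, with the LMIs and hypotheses unchanged. The LMIs are evaluated at explicit vectors and summed over one sampling period, where the auxiliary terms cancel in pairs. No looped-functional has to be constructed. One matrix multiplication then reduces the data-driven condition to the model-based one. As in the original setting, the offline data carry quadratically bounded noise and the closed loop is noise-free. The argument also gives exponential convergence, uniformly over all systems consistent with the data, and proves an invertibility property that was previously assumed.

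*Index Terms:* Data-driven control, event-triggering scheme, discrete-time systems, LMIs.

## I. Introduction

Event-triggered control saves network resources by sending a measurement only when a test on the state calls for it [1]. The test may be restricted to periodic sampling instants [2], and it may be relaxed by an internal dynamic variable [3]. In either case, the controller and the test must be chosen together so that the loop remains stable.

When no model is available, this choice has to be made from data [4]. Noisy measurements confine the system matrices to a set described by a quadratic matrix inequality [5]. This description has been used for continuous-time sampled-data control [6] and event-triggered control [7]. For discrete-time systems, Wang et al. [8] obtained a model-based stability condition [8, Theorem 1]. From it they derived their main result, a data-driven LMI condition for co-designing the controller gain and the triggering matrix [8, Theorem 2].

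Their proof has several layers. A discrete-time version of Seuret's looped-functional theorem [9] is established first. A three-part discrete-time looped-functional (DLF) is then constructed and differenced, and the difference is bounded by a free-matrix summation inequality imported from [10]. Schur complements and an intersample estimate complete the model-based case. The data-driven case repeats the construction in new coordinates and invokes [5] and the full-block S-procedure [11]. We know of no other proof. The distributed extension [12] uses the same functional, and the survey [13] attributes the result to the same method.

The present paper starts from the LMIs themselves. At suitable test vectors, their auxiliary terms reduce to exchanges between pairs of instants in a sampling period: a quantity is added at the earlier instant and subtracted at the later one. Their total is therefore zero, whether or not the underlying sequence is a system trajectory. Our contributions are the following.

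- **c1)** A one-period inequality for arbitrary sequences, proved by pairwise cancellation, which replaces both the DLF and its stability theory.
- **c2)** Complete proofs of [8, Theorems 1 and 2] under their original hypotheses, using no outside result.
- **c3)** Two by-products under the same hypotheses: an exponential estimate that is uniform over the systems consistent with the data, and invertibility of the design variable $G$, which [8] assumes.

The self-triggering test in [8, Theorem 3] is a separate statement that does not involve these LMIs, and it is not treated here.

Section II fixes the setting. Section III contains the statements and proofs. Section IV gives an example and compares the two proofs, and Section V concludes.

*Notation.* We write $\mathrm{Sym}\{M\}=M+M^\top$, $\|v\|_R^2=v^\top Rv$, and $\|v\|$ for the Euclidean norm. The symbol $\mathrm{col}(\cdot)$ stacks its arguments vertically, $\mathrm{diag}\{\cdot\}$ is block diagonal, and $\ast$ is a block determined by symmetry. The relations $\succ$ and $\succeq$ refer to definiteness of symmetric matrices.

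## II. Preliminaries

The plant is
$$x(t+1)=Ax(t)+Bu(t),\qquad x(t)\in\mathbb R^n,\quad u(t)\in\mathbb R^m,\quad t=0,1,\dots$$
In the data-driven problem, $A$ and $B$ are unknown. An offline experiment supplies matrices $X$, $U$, and $X_+$ of states, inputs, and successor states. They satisfy $X_+=AX+BU+B_wW$, where $B_w$ is known and the noise matrix $W$ is not.

**Assumption 1** (*Noise bound*). For known $Q_d\prec0$, $S_d$, and $R_d=R_d^\top$, the noise matrix lies in
$$\mathcal W:=\big\{W \;\big|\; [W\ \ I]\,\Phi\,[W\ \ I]^\top\succeq0\big\},\qquad \Phi:=\begin{bmatrix}Q_d&S_d\\ \ast&R_d\end{bmatrix}.$$

Let $\Sigma_{AB}$ be the set of all $[A\ B]$ such that $X_+=AX+BU+B_wW$ for some $W\in\mathcal W$. It contains the true system. Following [5], put
$$\Theta_{AB}:=E\Phi E^\top,\qquad E:=\begin{bmatrix}-X&0\\-U&0\\X_+&B_w\end{bmatrix}.$$
Every $[A\ B]\in\Sigma_{AB}$ satisfies $[A\ B\ I]E=B_w[W\ I]$ for some $W\in\mathcal W$, and hence
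$$[A\ B\ I]\,\Theta_{AB}\,[A\ B\ I]^\top\succeq0.\tag{1}$$

Online, the state is sampled at the times $jh$, $j=0,1,\dots$, where $h$ is a fixed integer and $0<\underline h\le h\le\bar h$ for given bounds $\underline h,\bar h$. Let $\hat x_j$ be the last state transmitted up to and including time $jh$. The closed loop is
$$x(t+1)=Ax(t)+BK\hat x_j,\qquad jh\le t<(j+1)h.\tag{2}$$

## III. Event-Triggered Control

Section III-A recalls the ETS, and Section III-B proves the one-period inequality. Sections III-C and III-D deduce the model-based and data-driven theorems.

### A. Discrete-time dynamic ETS

Fix scalars satisfying
$$\sigma_1,\sigma_2\ge0,\qquad \lambda,\theta>0,\qquad 1-\lambda-1/\theta\ge0.\tag{3}$$
For a triggering matrix $\Omega\succ0$, let
$$\rho(a,c):=\sigma_1\|a\|_\Omega^2+\sigma_2\|c\|_\Omega^2-\|a-c\|_\Omega^2.$$
Starting from $\hat x_0=x(0)$ and $\eta_0\ge0$, the ETS is
$$\begin{aligned}
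\hat x_j&=\begin{cases}x(jh),&\text{if }\eta_j+\theta\rho(x(jh),\hat x_{j-1})<0,\\ \hat x_{j-1},&\text{otherwise,}\end{cases}&&j\ge1,\\
\eta_{j+1}&=(1-\lambda)\eta_j+\rho_j,\qquad \rho_j:=\rho(x(jh),\hat x_j),&&j\ge0.
\end{aligned}\tag{4}$$
This is the scheme [8, (6)–(9)] with the sampling instants numbered consecutively. We set $\eta(t):=\eta_{\lfloor t/h\rfloor}$. The following fact is standard; see [3] and [12, Lemma 2].

**Lemma 1** (*Non-negativity*). Under (3) and (4), $\eta_j\ge0$ for all $j$.

*Proof.* Suppose $\eta_j\ge0$. If the state is transmitted at time $jh$, then $\rho_j\ge0$. Otherwise $\rho_j\ge-\eta_j/\theta$. In both cases $\eta_{j+1}\ge(1-\lambda-1/\theta)\eta_j\ge0$. ∎

### B. Pairwise cancellation approach

We first record the matrices that define the LMIs of [8]. Let $L_i\in\mathbb R^{n\times7n}$ select the $i$th of seven blocks, let $Y:=L_2-L_1$, and put
$$\begin{aligned}
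\Pi_1&:=\mathrm{col}(L_3,\,L_4,\,L_2-L_3,\,L_5+L_2-L_3),\\
\Pi_2&:=\mathrm{col}(-L_3,\,-L_4,\,L_4-L_2,\,L_6-L_1-L_4),\\
\Pi_3&:=\mathrm{col}(0,\,0,\,L_1-L_3,\,L_5-L_3),&
\Pi_4&:=\mathrm{col}(0,\,0,\,L_4-L_1,\,L_6-L_4),\\
\Pi_5&:=\mathrm{col}(L_3,\,L_4,\,0,\,L_5),&
\Pi_6&:=-\mathrm{col}(L_3,\,L_4,\,Y,\,L_1),\\
\Pi_7&:=\mathrm{col}(L_3,\,L_4,\,Y,\,L_2),&
\Pi_8&:=\mathrm{col}(L_3,\,L_4,\,0,\,L_6),\\
\Pi_9&:=\mathrm{col}(L_1-L_3,\,L_1+L_3-2L_5),&
\Pi_{10}&:=\mathrm{col}(L_4-L_1,\,L_4+L_1-2L_6).
\end{aligned}$$
(In [8], $\Pi_5$ is printed without the final transpose that its dimensions require.) For $n\times n$ matrices $P,R_1,R_2\succ0$, and arbitrary $S\in\mathbb R^{4n\times4n}$ and $N_1,N_2\in\mathbb R^{7n\times2n}$, put
$$\begin{aligned}
\Xi_0&:=\mathrm{Sym}\{\Pi_1^\top S\Pi_2-\Pi_3^\top S\Pi_4+N_1\Pi_9+N_2\Pi_{10}\}\\
&\qquad+L_2^\top PL_2-L_1^\top PL_1+Y^\top(R_2-R_1)Y,\\
\Xi_1&:=\mathrm{Sym}\{\Pi_5^\top S\Pi_6\}+Y^\top R_2Y,\\
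\Xi_2&:=\mathrm{Sym}\{\Pi_7^\top S\Pi_8\}+Y^\top R_1Y.
\end{aligned}$$
Finally, for a symmetric matrix $\Gamma$ and $\varsigma=1,2$, let
$$M_\varsigma(h,\Gamma):=\begin{bmatrix}\Xi_0+h\Xi_\varsigma+\Gamma&hN_\varsigma\\ \ast&-h\mathcal R_\varsigma\end{bmatrix},\qquad \mathcal R_\varsigma:=\mathrm{diag}\{R_\varsigma,3R_\varsigma\}.$$

The factor 3 comes from the following form of an inequality of Seuret, Gouaisbaut, and Fridman [14]. We include the usual least-squares proof.

**Lemma 2** (*Summation inequality*). Let $R\succ0$ and $\ell\ge1$, and let $z_0,\dots,z_\ell$ have mean $\bar z$. Put $y_i:=z_{i+1}-z_i$, $u:=z_\ell-z_0$, and $v:=z_\ell+z_0-2\bar z$. Then
$$\|u\|_R^2+3\|v\|_R^2\le\ell\sum_{i=0}^{\ell-1}\|y_i\|_R^2.$$

*Proof.* For $0\le i<\ell$, let $a_i:=(2i+1-\ell)/(\ell+1)$. Then $\sum a_i=0$ and $3\sum a_i^2=\ell(\ell-1)/(\ell+1)\le\ell$. Also $\sum y_i=u$, and summation by parts gives $\sum a_iy_i=v$. Expanding the squares,
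$$0\le\sum\|\ell y_i-u-3a_iv\|_R^2\le\ell^2\sum\|y_i\|_R^2-\ell\|u\|_R^2-3\ell\|v\|_R^2.\qquad∎$$

The next lemma is the core of the proof. It involves no dynamics.

**Lemma 3** (*One-period inequality*). Suppose that $M_\varsigma(h,\Gamma)\preceq-\delta I$ for $\varsigma=1,2$ and some $\delta>0$. Given any $z_0,\dots,z_h,c\in\mathbb R^n$, put
$$\xi_t:=\mathrm{col}(z_t,\,z_{t+1},\,z_0,\,z_h,\,p_t,\,q_t,\,c),$$
where $p_t$ is the mean of $z_0,\dots,z_t$ and $q_t$ is the mean of $z_t,\dots,z_h$. Then
$$\|z_h\|_P^2-\|z_0\|_P^2+\sum_{t=0}^{h-1}\xi_t^\top\Gamma\xi_t\le-\delta\sum_{t=0}^{h-1}\|z_t\|^2.\tag{5}$$

*Proof.* The indices $i$ and $t$ range over $0,\dots,h-1$, and $y_i:=z_{i+1}-z_i$.

*Test vectors.* Fix $t$, and choose $w_1,w_2$ with
$$tw_1=\Pi_9\xi_t,\qquad (h-t)w_2=\Pi_{10}\xi_t.$$
This is possible also for $t=0$, since $\Pi_9\xi_0=0$. Evaluate the quadratic form $M_\varsigma$ at $\mathrm{col}(\xi_t,-w_\varsigma)$, and add the two values with weights $t/h$ and $(h-t)/h$. The result is at most $-\delta\|z_t\|^2$.

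The off-diagonal blocks cancel the terms of $\Xi_0$ that contain $N_1$ and $N_2$. For the lower-right blocks, Lemma 2 applied to $z_0,\dots,z_t$ (if $t>0$) and to $z_t,\dots,z_h$ gives
$$t\|w_1\|_{\mathcal R_1}^2+(h-t)\|w_2\|_{\mathcal R_2}^2\le\sum_{i<t}\|y_i\|_{R_1}^2+\sum_{i\ge t}\|y_i\|_{R_2}^2.$$
Therefore
$$\|z_{t+1}\|_P^2-\|z_t\|_P^2+\xi_t^\top\Gamma\xi_t+r_t+s_t\le-\delta\|z_t\|^2,\tag{6}$$
where $r_t$ collects the terms in $R_1,R_2$, and $s_t$ those in $S$:
$$\begin{aligned}
r_t&=(h-t-1)\|y_t\|_{R_1}^2-\sum_{i<t}\|y_i\|_{R_1}^2+t\|y_t\|_{R_2}^2-\sum_{i>t}\|y_i\|_{R_2}^2,\\
s_t&=2\xi_t^\top\big[\Pi_7^\top S(\Pi_4+(h-t)\Pi_8)+(\Pi_1+t\Pi_5)^\top S\Pi_6\big]\xi_t.
\end{aligned}$$
In $s_t$ we substituted $\Pi_2=\Pi_4+\Pi_6$ and $\Pi_3=\Pi_1-\Pi_7$.

*Cancellation.* Put
$$\alpha_i:=\Pi_7\xi_i=\mathrm{col}(z_0,z_h,y_i,z_{i+1}),\qquad \beta_i:=-\Pi_6\xi_i=\mathrm{col}(z_0,z_h,y_i,z_i).$$
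Comparing the four blocks and using the definitions of $p_t$ and $q_t$,
$$(\Pi_1+t\Pi_5)\xi_t=\sum_{i\le t}\alpha_i,\qquad(\Pi_4+(h-t)\Pi_8)\xi_t=\sum_{i\ge t}\beta_i.$$
Hence, with $\kappa(i,t):=2\alpha_i^\top S\beta_t+\|y_i\|_{R_1}^2-\|y_t\|_{R_2}^2$,
$$r_t+s_t=\sum_{i>t}\kappa(t,i)-\sum_{i<t}\kappa(i,t).\tag{7}$$
When (7) is summed over $t$, each pair of distinct instants appears once with each sign, so the total is zero. Summing (6) now gives (5). ∎

**Remark 1** (*Relation to earlier work*). Using terms that sum to zero over a sampling period is the idea behind looped-functionals [9], [8]. Indeed, $\sum_{i<t\le k}\kappa(i,k)$ recovers the DLF in [8, (13)], once the sign and summation range of its $R_2$ term are corrected. Identity (7) treats all three parts of that functional at once, without forming or differencing them. Our choice of $w_1,w_2$ reflects the known equivalence between bounding inequalities with and without free matrices [15], [16].

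### C. Model-based stability analysis

For $F\in\mathbb R^{7n\times n}$, define
$$\begin{aligned}
\Psi&:=\mathrm{Sym}\{F(AL_1+BKL_7-L_2)\},\\
\mathcal O(\Omega)&:=\sigma_1L_3^\top\Omega L_3+\sigma_2L_7^\top\Omega L_7-(L_3-L_7)^\top\Omega(L_3-L_7).
\end{aligned}$$
The following is [8, Theorem 1], with an exponential estimate added.

**Theorem 1** (*Model-based condition*). Let (3) hold. Suppose that there are matrices $P,R_1,R_2,\Omega\succ0$ and $S,N_1,N_2,F$ such that
$$M_\varsigma\big(h',\Psi+\mathcal O(\Omega)\big)\prec0,\qquad\varsigma=1,2,\quad h'\in\{\underline h,\bar h\}.\tag{8}$$
Then, for each integer $h\in[\underline h,\bar h]$, there are $C>0$ and $\gamma\in(0,1)$ such that every solution of (2), (4) with $\eta(0)\ge0$ satisfies $\eta(t)\ge0$ and
$$\|x(t)\|^2+\eta(t)\le C\gamma^t\big(\|x(0)\|^2+\eta(0)\big),\qquad t\ge0.\tag{9}$$
In particular, the closed loop is asymptotically stable and $\eta(t)\to0$.

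*Proof.* Choose $\delta>0$ such that the four matrices in (8) are $\preceq-\delta I$. They are affine in $h'$, so the same bound holds at $h$. Apply Lemma 3 with $z_t=x(jh+t)$ and $c=\hat x_j$. By (2), $\xi_t^\top\Psi\xi_t=0$. By (4),
$$\xi_t^\top\mathcal O(\Omega)\xi_t=\rho_j=\eta_{j+1}-\eta_j+\lambda\eta_j.$$
With $V_j:=\|x(jh)\|_P^2+h\eta_j$, inequality (5) therefore reads
$$V_{j+1}+\delta\sum_{t=jh}^{(j+1)h-1}\|x(t)\|^2+h\lambda\eta_j\le V_j.\tag{10}$$
Every term is non-negative by Lemma 1. Choose $\mu\in(0,\lambda]$ with $\mu P\preceq\delta I$, and note that $\lambda<1$ by (3). Then (10) gives $V_{j+1}\le(1-\mu)V_j$. For $j=\lfloor t/h\rfloor$, it follows that
$$\delta\|x(t)\|^2+h\lambda\eta(t)\le V_j\le(1-\mu)^jV_0.$$
This proves (9), with $C$ and $\gamma$ depending only on $P$, $\delta$, $\lambda$, and $h$. ∎

### D. Data-based stability analysis and controller design

For scalars $\epsilon,\varepsilon$ and matrices $G\in\mathbb R^{n\times n}$, $K_c\in\mathbb R^{m\times n}$, define
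$$\begin{gathered}
\mathcal D:=(L_1+\epsilon L_2)^\top,\qquad \mathcal F:=\mathrm{col}(GL_1,K_cL_7),\qquad\bar\Psi:=-\mathrm{Sym}\{\mathcal DGL_2\},\\
\mathcal V_1:=[I_{n+m}\ \ 0],\qquad\mathcal V_2:=[0\ \ \mathcal D],\\
\mathcal T_1:=\varepsilon\mathcal V_1\Theta_{AB}\mathcal V_1^\top,\qquad
\mathcal T_2:=\varepsilon\mathcal V_1\Theta_{AB}\mathcal V_2^\top,\qquad
\mathcal T_3:=\varepsilon\mathcal V_2\Theta_{AB}\mathcal V_2^\top.
\end{gathered}$$
The following is [8, Theorem 2], with invertibility of $G$ and the uniform estimate added to its conclusion.

**Theorem 2** (*Data-driven condition and controller design*). Let Assumption 1 and (3) hold, and fix $\epsilon\in\mathbb R$. Suppose that there are a scalar $\varepsilon>0$ and matrices $P,R_1,R_2,\Omega_z\succ0$ and $S,N_1,N_2,G,K_c$ such that
$$\begin{bmatrix}
\mathcal T_1&\mathcal T_2+\mathcal F&0\\
\ast&\mathcal T_3+\Xi_0+h'\Xi_\varsigma+\bar\Psi+\mathcal O(\Omega_z)&h'N_\varsigma\\
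\ast&\ast&-h'\mathcal R_\varsigma
\end{bmatrix}\prec0\tag{11}$$
for $\varsigma=1,2$ and $h'\in\{\underline h,\bar h\}$. Let $h\in[\underline h,\bar h]$ be an integer. Then $G$ is invertible, and with
$$K=K_cG^{-1},\qquad\Omega=G^{-\top}\Omega_zG^{-1},$$
the conclusions of Theorem 1 hold for every $[A\ B]\in\Sigma_{AB}$. The constants in (9) can be chosen independently of $[A\ B]$.

*Proof.* Choose $\delta>0$ such that the four matrices in (11) are $\preceq-\delta I$. The bound extends to all $h'\in[\underline h,\bar h]$, because the matrices are affine in $h'$. Fix $[A\ B]\in\Sigma_{AB}$, and multiply the matrix in (11) on the left by
$$J:=\begin{bmatrix}\mathcal D[A\ B]&I&0\\0&0&I\end{bmatrix}$$
and on the right by $J^\top$. Since $\mathcal D[A\ B]\mathcal V_1+\mathcal V_2=\mathcal D[A\ B\ I]$, the blocks $\mathcal T_i$ contribute
$$\varepsilon\,\mathcal D[A\ B\ I]\,\Theta_{AB}\,[A\ B\ I]^\top\mathcal D^\top$$
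to the upper-left block. This term is positive semidefinite by (1). Dropping it and using $JJ^\top\succeq I$, we obtain
$$M_\varsigma(h',\Gamma)\preceq-\delta I,\qquad\Gamma:=\mathrm{Sym}\{\mathcal D(AGL_1+BK_cL_7-GL_2)\}+\mathcal O(\Omega_z).\tag{12}$$

Suppose that $Gv=0$. Apply Lemma 3 with $z_0=\dots=z_{h-1}=c=0$ and $z_h=v$. Every $\xi_t^\top\Gamma\xi_t$ vanishes, so (5) gives $\|v\|_P^2\le0$. Thus $v=0$, and $G$ is invertible.

In the coordinates $z=G^{-1}x$, the loop (2), (4) has system matrices $G^{-1}AG$ and $G^{-1}B$, gain $K_c$, triggering matrix $\Omega_z$, and the same variable $\eta$. For this loop, (12) is condition (8) with $F=\mathcal DG$, so Theorem 1 applies. Returning to $x=Gz$ gives (9), with constants that depend only on $G$, $P$, $\delta$, $\lambda$, and $h$. ∎

**Remark 2** (*Use of the data*). Multiplication by $J$ is the elementary sufficiency argument behind the S-procedure [11], [5]. The data enter only through (1), so the exact description of $\Sigma_{AB}$ in [8, Lemma 1] is not needed.

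## IV. Example and Comparison

### A. A scalar example

The proof of Theorem 1 in [8] ends by asserting that $\|x\|_P^2+(h-1)\eta$ decreases from one sampling instant to the next. The weight in (10) is $h$. The next example shows that the difference matters, although the theorems are unaffected.

**Example 1.** Let $n=m=1$, $A=B=1$, $K=-\frac12$, $\sigma_1=\sigma_2=0$, $\lambda=\frac12$, $\theta=2$, $\underline h=1$, and $\bar h=2$. Take $P=R_1=1$, $R_2=\frac14$, $S=0$, $\Omega=\omega>0$, and
$$N_1=-\tfrac12\Pi_9^\top\mathcal R_1,\qquad N_2=-\tfrac12\Pi_{10}^\top\mathcal R_2,\qquad F=-\omega\big(L_1-\tfrac12L_7-L_2\big)^\top.$$
Then $\Psi+\mathcal O(\Omega)=-\omega Z$ for a fixed $Z\succeq0$. The kernel of $Z$ consists of the vectors $\xi=\mathrm{col}(x,x-\frac a2,a,b,p,q,a)$.

The matrices $\Xi_0+h'\Xi_\varsigma+h'N_\varsigma\mathcal R_\varsigma^{-1}N_\varsigma^\top$ are nondecreasing in $h'$. For $h'=2$ and $e:=x-a$, their quadratic forms on $\ker Z$ are
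$$\begin{aligned}
&-\tfrac{13}{16}a^2-ae-\tfrac12e^2-\tfrac32(x+a-2p)^2-\|\Pi_{10}\xi\|_{\mathcal R_2}^2&&(\varsigma=1),\\
&-\tfrac7{16}a^2-ae-e^2-3(x+a-2p)^2-\tfrac12\|\Pi_{10}\xi\|_{\mathcal R_2}^2&&(\varsigma=2).
\end{aligned}$$
Both are negative definite. A form that is negative definite on $\ker Z$ becomes negative definite everywhere after subtracting a large multiple of $Z$ (Finsler's lemma). By a Schur complement, (8) therefore holds for large $\omega$.

Now take $h=1$ and $x(0)=1$. If $\eta(0)$ is large enough, nothing is transmitted at $t=1,2,3$, and the state takes the values $1,\frac12,0,-\frac12,-1$. Thus $\|x\|_P^2+(h-1)\eta=x^2$ increases from $t=3$ to $t=4$, whereas $x^2+\eta$ decreases by (10).

### B. Comparison with the looped-functional proof

| Step | Proof in [8] | Present proof |
|---|---|---|
| Stability framework | DLF definition and equivalence lemma | Not needed |
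| Terms in $S,R_1,R_2$ | Three functionals and their differences | One cancellation identity, (7) |
| Terms in $N_1,N_2$ | Free-matrix bound and Schur complements | Cancel at the test vectors |
| Summation inequality | Imported from [10] | One sum of squares |
| Times between samples | Separate boundedness argument | Included in (10) |
| Data-driven theorem | Second functional, representation lemma, S-procedure | Multiplication by $J$, then Theorem 1 |
| Invertibility of $G$ | Assumed | Follows from Lemma 3 |

## V. Concluding Remarks

The model-based and data-driven event-triggering theorems of [8] both follow from inequality (5), whose auxiliary terms cancel in pairs. Because (5) controls every instant of a sampling period, it gives exponential convergence without an intersample estimate. Because it holds for arbitrary sequences, it also shows that every solution of the design LMIs has an invertible $G$ and so defines a controller.

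## References

[1] P. Tabuada, "Event-triggered real-time scheduling of stabilizing control tasks," *IEEE Trans. Autom. Control*, vol. 52, no. 9, 2007.

[2] W. P. M. H. Heemels, M. C. F. Donkers, and A. R. Teel, "Periodic event-triggered control for linear systems," *IEEE Trans. Autom. Control*, vol. 58, no. 4, 2013.

[3] A. Girard, "Dynamic triggering mechanisms for event-triggered control," *IEEE Trans. Autom. Control*, vol. 60, no. 7, 2015.

[4] C. De Persis and P. Tesi, "Formulas for data-driven control: Stabilization, optimality, and robustness," *IEEE Trans. Autom. Control*, vol. 65, no. 3, 2020.

[5] H. J. van Waarde, M. K. Camlibel, and M. Mesbahi, "From noisy data to feedback controllers: Nonconservative design via a matrix S-lemma," *IEEE Trans. Autom. Control*, vol. 67, no. 1, 2022.

[6] J. Berberich, S. Wildhagen, M. Hertneck, and F. Allgöwer, "Data-driven analysis and control of continuous-time systems under aperiodic sampling," *IFAC-PapersOnLine*, vol. 54, no. 7, 2021.

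[7] X. Wang et al., "Data-driven control of dynamic event-triggered systems with delays," arXiv:2110.12768, 2021.

[8] X. Wang, J. Berberich, J. Sun, G. Wang, F. Allgöwer, and J. Chen, "Model-based and data-driven control of event- and self-triggered discrete-time LTI systems," arXiv:2202.08019, 2022. All numbering and comments above refer to the arXiv text.

[9] A. Seuret, "A novel stability analysis of linear systems under asynchronous samplings," *Automatica*, vol. 48, no. 1, 2012.

[10] J. Chen et al., "Novel summation inequalities and their applications to stability analysis for systems with time-varying delay," *IEEE Trans. Autom. Control*, 2017, doi:10.1109/TAC.2016.2606902.

[11] C. W. Scherer, "LPV control and full block multipliers," *Automatica*, vol. 37, no. 3, 2001.

[12] X. Wang, J. Sun, G. Wang, F. Allgöwer, and J. Chen, "Data-driven control of distributed event-triggered network systems," arXiv:2208.10303, 2022.

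[13] G. Wang, W. Liu, Y. Li, X. Wang, J. Sun, and J. Chen, "Data-driven control of network systems: Accounting for communication adaptivity and security," arXiv:2511.15044, 2025.

[14] A. Seuret, F. Gouaisbaut, and E. Fridman, "Stability of discrete-time systems with time-varying delays via a novel summation inequality," *IEEE Trans. Autom. Control*, 2015, doi:10.1109/TAC.2015.2398885.

[15] C. Briat, "Convergence and equivalence results for the Jensen's inequality: Application to time-delay and sampled-data systems," arXiv:1204.1069, 2012.

[16] É. Gyurkovics and T. Takács, "A note on relationship between some bounding inequalities in stability analysis of time-delay systems," arXiv:1703.05936, 2017.
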